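# Necessary and Sufficient Conditions for $\mathcal H_\infty$ State-Feedback Control of Uncertain Almost Periodic Piecewise Linear Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*—In an almost periodic piecewise linear system (APPLS), the modes follow a known cycle, but each switch occurs at an unobserved instant within a known window. Martin, Kim, Velasquez, Li and Chen gave sufficient conditions under which clock-scheduled linear gains achieve an exponentially weighted $\mathcal H_\infty$ bound for APPLSs with norm-bounded uncertainty. This paper gives necessary and sufficient conditions for the unweighted bound. The state is measured, and any causal controller producing right-continuous inputs is allowed. The bound is required to hold strictly, with finite gain from an additive state disturbance. A level is attainable in this sense if and only if some member of an explicit family of finite systems of matrix inequalities is feasible. The resulting controller is a finite automaton with one real register. Its size is polynomial in the inverse performance margin, with an exponent that grows with the plant dimensions. The inequalities are bilinear for synthesis, and a finite search solves them whenever the level is attainable. For given clock-scheduled gains they are linear, and their optimal values converge to the exact worst-case gain. A scalar example shows that the improvement over clock-scheduled linear feedback can be arbitrarily large.

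## I. INTRODUCTION

A periodic piecewise linear system cycles through a list of linear modes on a fixed timetable. In an APPLS the timetable is only approximate: each switch may fall anywhere in a prescribed window, and the controller is not told when it happens. Roll-to-roll transfer of patterned material is one source of such models [1].

Sufficient conditions for stabilizing APPLSs were obtained in [2], [3], and finite-time $\mathcal H_\infty$ control was treated in [4]. The closest work is Theorem 1 of Martin et al. [1]. It assigns one gain and one quadratic Lyapunov function to each time segment and concludes that
$$\int_0^\infty e^{-\lambda t}|z|^2dt\le b\gamma^2\int_0^\infty|w|^2dt .$$
That result has three limitations. The weight discounts late disturbances. The test can fail for stable systems. Finally, the controller cannot use the measured state to infer whether a switch has occurred.

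Exact conditions are known for neighboring problems. They cover disturbance attenuation in discrete time with an observed mode [5], gain analysis without a control input [6], [7], and stabilization under arbitrary switching [8], [9]. For discrete-time stabilization under arbitrary switching, controller memory is unnecessary [10]. Graph-indexed quadratic functions give controllers with certified cost bounds [11]. When the model is hidden, minimax control has an exact dynamic programming formulation [12], [13], and Rantzer [14] derived sufficient matrix inequalities for a constant unknown model. These results do not give an exact finite test for $\mathcal H_\infty$ synthesis with hidden switching instants and time-varying model uncertainty.

Theorem 1 below gives such a test. Its main content is the converse: an arbitrary causal controller can be replaced by a finite automaton with quadratic certificates, at the same strict performance level. The proof uses the cost-to-come of [12]–[14] and the method of control with a guide of Krasovskii and Subbotin [15]; see also [16]. It must additionally handle unbounded inputs and maintain two mode hypotheses under a single input.

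**Notation:** $|\cdot|$ is the Euclidean or induced norm, $\operatorname{sym}(X)=X+X^T$, and $*$ marks a block determined by symmetry. For a pair $X_0,X_1$ and $\theta\in[0,1]$, write $X_\theta=(1-\theta)X_0+\theta X_1$.

## II. PROBLEM FORMULATION

### A. The uncertain APPLS model

In mode $i\in\{1,\dots,S\}$ the plant is
$$\dot x=(A_i+F_i\Delta(t)G_i)x+B_iu+B_{w_i}w+d,\qquad z=C_ix+D_iu, \tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^{n_u}$, and $\Delta$ is measurable with $|\Delta(t)|\le1$. The inputs $w,d$ are locally square integrable. The model of [1] has $d=0$. Here $d$ serves only to express internal stability.

Let $0=\bar t_0\le\underline t_1\le\bar t_1\le\dots\le\underline t_S\le\bar t_S=T$. In each period of length $T$, the switch from mode $i$ to mode $i+1$ (modulo $S$) occurs in the *window* $[\underline t_i,\bar t_i]$. The instants may be chosen independently for all windows and periods.

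A *segment* is an interval $[\bar t_{i-1},\underline t_i]$ or $[\underline t_i,\bar t_i]$ of positive length $\tau$. A window has *phase* $j=0$ before its switch and phase $j=1$ after it. Any other segment is treated as a window whose two phases have the same mode. Within a segment, the plant matrices are indexed by $j$. Theorem 1 and its proof allow arbitrary matrices for each segment and phase.

### B. Control structure

A *path* is a locally absolutely continuous function $x:[0,\infty)\to\mathbb R^n$ with locally square integrable derivative. A *controller* is a map $\mathcal K$ from paths to right-continuous, locally square integrable inputs, such that $\mathcal K(x)(t)$ depends only on $x|_{[0,t]}$. It may be nonlinear and time-varying, and it may have infinite memory. It does not observe the mode. A closed-loop trajectory is a path solving (1) with $u=\mathcal K(x)$.

An *automaton* is a controller of the following form. Cut each segment into finitely many steps, and let $h$ denote the length of the current step. Each step of the period has a finite nonempty set of *nodes*. At node $a$,
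$$u=K_a\xi,\qquad \xi=(x,r)\in\mathbb R^{n+1}, \tag{2}$$
where the *register* $r$ holds the value of $|x|$ at the start of the step.

At the end of the step, the automaton forms $\chi=(x,r,|x|)\in\mathbb R^{n+2}$. Let $\mathcal S$ be the set of unit vectors of this form with $r\ge0$. A *cover* is a finite list of symmetric matrices $E_l$ such that every $\chi\in\mathcal S$ satisfies $\chi^TE_l\chi\ge0$ for some $l$. The automaton finds the first $l$ with $\chi^TE_l\chi\ge 0$, moves to a node $\operatorname{next}(a,l)$ of the following step, and sets $r=|x|$. The initial node is any fixed node of the first step.

The *standard cover* $\mathcal E_m$ consists of the matrices
$$E_l=\chi_l\chi_l^T-(1-m^{-4})I,$$
where $\{\chi_l\}\subset\mathcal S$ is an $m^{-2}$-net with $O(m^{2n})$ points. Define coordinate projections by $\Pi\xi=x$, $\Pi_-\chi=(x,r)$ and $\Pi_+\chi=(x,|x|)$.

## III. CONTROL DESIGN

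### A. Exact $\mathcal H_\infty$ performance conditions

**Definition 1:** A controller *attains* $\gamma>0$, with margins $0<\varepsilon\le1\le M$, if there is $M_0$ such that all closed-loop trajectories satisfy, for all $t\ge0$,
$$\int_0^t\Big(|z|^2+\varepsilon(|x|^2+|u|^2+|w|^2)\Big)\le M_0|x(0)|^2+\int_0^t\Big(\gamma^2|w|^2+M|d|^2\Big). \tag{3}$$

In particular, the unweighted $\mathcal L_2$ gain from $w$ to $z$ is less than $\gamma$. Conversely, suppose a bounded linear feedback $u=K(t)x$ is uniformly exponentially stabilizing and has worst-case gain less than $\gamma$. Then (3) follows by superposition and Young's inequality. For such feedback, Definition 1 asks nothing beyond the usual requirement.

**Theorem 1:** Fix $\gamma>0$. Associate with each node $a$ of an automaton symmetric matrices $P_{aj},\bar P_{aj}$ of order $n+1$ and scalars $\alpha_{aj}>0$, for $j=0,1$. Consider the following conditions.

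For all $a,j$ and both $P\in\{P_{aj},\bar P_{aj}\}$,
$$\begin{bmatrix}\Phi_{aj}(P)&*&*&*\\ B_{w_j}^T\Pi P&-\gamma^2I&*&*\\ F_j^T\Pi P&0&-\alpha_{aj}I&*\\ C_j\Pi+D_jK_a&0&0&-I\end{bmatrix}\prec0, \tag{4}$$
where
$$\Phi_{aj}(P)=\frac{\bar P_{aj}-P_{aj}}h+\operatorname{sym}\big(P\Pi^T(A_j\Pi+B_jK_a)\big)+\alpha_{aj}\Pi^TG_j^TG_j\Pi .$$
For all $a$,
$$P_{a0}\succeq P_{a1}\succ0,\qquad \bar P_{a0}\succeq\bar P_{a1}\succ0. \tag{5}$$
For all $a,l$, with $a'=\operatorname{next}(a,l)$, there are $\nu_{alj}\ge0$ such that
$$\Pi_+^TP_{a'j}\Pi_+-\Pi_-^T\bar P_{aj}\Pi_-+\nu_{alj}E_l\preceq0,\qquad j=0,1. \tag{6.A}$$
In the last step of a segment, (6.A) is replaced by
$$\Pi_+^TP_{a'0}\Pi_+-\Pi_-^T\bar P_{a1}\Pi_-+\nu_{al}E_l\preceq0,\qquad\nu_{al}\ge0. \tag{6.B}$$

(a) If (4)–(6) hold, the automaton attains $\gamma$. The closed loop is uniformly exponentially stable when $w=d=0$.

(b) Suppose that some controller attains $\gamma$ with margins $\varepsilon,M$. Then (4)–(6) have a solution with $m$ equal steps per segment and cover $\mathcal E_m$, for every integer
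$$m\ge c_0Z^{c_1},\qquad Z=(1+1/\gamma)M/\varepsilon .$$
Here $c_1$ is absolute, and $c_0$ depends only on the plant, including its windows. The solution can be chosen so that:

- all entries of $K_a,P_{aj},\bar P_{aj},\alpha_{aj}$ lie in $m^{-2}\mathbb Z\cap[-m,m]$;
- in the last step of each segment, $\operatorname{next}(a,l)$ does not depend on $a$.

**Proof:** See the Appendix. At time $t'\in[0,h]$ into a step, the storage function is
$$V=\xi^T\big[(1-t'/h)P_{aj}+(t'/h)\bar P_{aj}\big]\xi, \tag{7}$$
where $j$ is the true phase.

**Remark 1:** The storage depends on the hidden phase, while the input does not. Condition (5) uses the fact that each window contains a single switch, in a known direction. A Lyapunov function common to both phases, as in [1], also certifies arbitrary back-and-forth switching within the window. The affine interpolation in (7) is a standard device [17].

Next, fix one gain $u=Kx$ on each segment, as in [1]. Let $\gamma_K$ be the worst-case unweighted gain if this loop is uniformly exponentially stable, and let $\gamma_K=\infty$ otherwise.

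Use $m$ equal steps per segment and the cover $\mathcal E_m$. Let the nodes of the $k$th step of a segment be all words $(l_1,\dots,l_k)$ of cover labels. The successor map appends $l$, except at the end of a segment, where it returns $(l)$. Put $K_a=K\Pi$. Then (4)–(6) are linear matrix inequalities (LMIs) in the remaining variables and $\gamma^2$. Let $\gamma_m$ be the infimum of the feasible values of $\gamma$.

**Corollary 1:** $\gamma_m\ge\gamma_K$ for all $m$, and $\gamma_m\to\gamma_K$.

**Proof:** The inequality follows from Theorem 1(a). Let $\gamma>\gamma_K$, and regard the closed loop as a plant with $B_j=0$ and $D_j=0$. The zero controller attains $\gamma$, so Theorem 1(b) gives a solution for all large $m$. In this solution, the word $(l_1,\dots,l_k)$ determines the current node. Assign that node's matrices and multipliers to the word. □

These results contain the guarantee of [1] without its weight. Index the $2S$ time intervals of [1] by $k$, with lengths $\tau_k$. The hypotheses of [1, Theorem 1] give matrices $Q_k\succ0$ such that $V=\gamma^2x^TQ_k^{-1}x$ grows by a factor of at most $\mu_k\ge1$ on entering interval $k$, and, for $d=0$,
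$$\dot V\le-\lambda_kV+\gamma^2|w|^2-|z|^2,\qquad \bar\lambda:=\frac1T\sum_k(\lambda_k\tau_k-\ln\mu_k)\ge2\lambda^*>0. \tag{8}$$
Let $\lambda_{\max}$ and $\lambda_{\min}$ be the extremes of all the $\lambda_k$.

**Proposition 1:** Under these hypotheses, $\lim_m\gamma_m^2=\gamma_K^2\le e^{(\lambda_{\max}-2\lambda^*)T}\gamma^2$.

**Proof:** Let $c(t)>0$ satisfy $\dot c=(\lambda_k-\bar\lambda)c$ on interval $k$, and divide it by $\mu_k$ on entry. Then $c$ is periodic. The upward variation of $\ln c$ over a period is at most $(\lambda_{\max}-2\lambda^*)T$, which therefore bounds $\ln(\sup c/\inf c)$. The function $cV$ has no upward jumps, and
$$\tfrac{d}{dt}(cV)\le-\bar\lambda cV+c(\gamma^2|w|^2-|z|^2).$$
This gives exponential stability, and integration gives the bound. □

**Remark 2:** The weighted bound of [1] has the factor
$$b=\frac{\lambda_{\max}}{2\lambda^*}e^{(2\lambda^*+\lambda_{\max}-2\lambda_{\min})T}.$$
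The factor in Proposition 1 is at most $b$ whenever $\lambda_{\min}\le2\lambda^*$, an inequality also used in [1, Eqs. (33)–(34)].

### B. $\mathcal H_\infty$ controller synthesis

When the gains are unknown, (4) is bilinear. Theorem 1(b) nevertheless allows a complete search. Step 2 below is the usual fixed-point iteration for a safety game [18].

| Algorithm 1: Synthesis at level $\gamma$ |
|---|
| **Step 0:** Set $m=1$. |
| **Step 1:** Use $m$ equal steps per segment and the cover $\mathcal E_m$. For each step, take as nodes all tuples $(K,P_j,\bar P_j,\alpha_j)_{j=0,1}$ with entries in $m^{-2}\mathbb Z\cap[-m,m]$ that satisfy (4) and (5). |
| **Step 2:** Delete a node if, for some $l$, no remaining node of the following step satisfies (6). Repeat until no deletion is possible. |
| **Step 3:** If every step retains a node, choose successors satisfying (6) and stop. Otherwise double $m$ and return to Step 1. |

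**Corollary 2:** Algorithm 1 stops if and only if some controller attains $\gamma$, and its output then attains $\gamma$. For a fixed plant, the numbers of nodes and tests are polynomial in $Z$. Each test is an LMI of fixed size with at most one scalar unknown.

**Proof:** Any output satisfies (4)–(6). Conversely, the nodes of a solution from Theorem 1(b) are never deleted, by induction on the deletions. There are $m^{O(n^2+nn_u)}$ tuples per step and $O(m^{2n})$ labels. □

**Remark 3:** Suppose every $B_{w_i}$ has full row rank and every $[C_i\ D_i]$ has full column rank. Then the margins in Definition 1 do not affect the optimal level.

To see this, let $\gamma^*$, assumed finite, be the infimal level over all controllers when (3) is required only with $\varepsilon=0$ and $d=0$. For $0<\varsigma\le1$, take a controller at level $\gamma^*+\varsigma/2$. Absorb $d$ by replacing $w$ with $w+B_{w_i}^\dagger d$, and use $|x|^2+|u|^2=O(|z|^2)$. Young's inequality gives (3) at level $\gamma^*+\varsigma$, with $1/\varepsilon$ and $M$ of order $\varsigma^{-2}$. For a fixed such plant, Algorithm 1 therefore attains $\gamma^*+\varsigma$ after a number of tests polynomial in $1/\varsigma$.

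**Remark 4:** Algorithm 1 establishes completeness and is not proposed as an efficient design method. Theorem 1(a) applies equally to small automata found by local optimization.

## IV. CASE STUDIES

### A. A stable plant that the earlier test rejects

Let $S=2$, $B_{w_i}=C_i=I$, let $B_i,D_i,F_i,G_i$ vanish, and take
$$A_1=A_2^T=\begin{bmatrix}-1&4\\0&-1\end{bmatrix}.$$
Let the windows have length $9$ and the other segments length $1$. Since $|e^{A_it}|\le(1+4t)e^{-t}$, every transition matrix over a period has norm at most $81^3e^{-20}<1$. The gain is therefore finite, and the values in Corollary 1 converge to it.

The conditions of [1] imply $\operatorname{sym}(A_iQ_k)+\lambda_kQ_k\preceq0$ for each mode possible in segment $k$. Outside the windows this forces $\lambda_k\le2$. In a window it forces $\lambda_k\le-2$, because $(A_1+A_2)/2$ has the eigenvalue $1$. Thus $\bar\lambda<0$, and those conditions fail for every $\gamma$.

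### B. An unbounded improvement over clock-scheduled gains

Consider the scalar plant
$$\dot x=x+B_iu+w+d,\qquad B_1=1,\quad B_2=-1,\qquad z=(x,u).$$
The two windows have integer length $N\ge2$. The intervals between them have length $N_0\in\{0,1\}$.

**Proposition 2:** Every feedback $u=K(t)x$ with locally bounded $K$ has gain at least $e^{N-2}$. If $N_0=0$, no such feedback is stabilizing. For either value of $N_0$, an automaton with two nodes per step attains a level independent of $N$.

**Proof:** Measure time from the start of a window, with $x=0$ there. Apply $w=1$ on $[0,1]$ and zero elsewhere. Switching at the two ends of the window gives, for $1\le t\le N$, the responses
$$x_\pm(t)=\int_0^1\exp\Big(t-s\pm\int_s^tK\Big)ds .$$
Their sum is at least $2e^{t-1}$, so one of them has $\mathcal L_2$ norm at least $e^{N-2}$. If $N_0=0$ and $w=d=0$, choose in each window the end that makes $\int B_iK\ge0$. Then $|x|$ grows by a factor of at least $e^N$ per window.

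For the automaton, take $h=1/20$ and $u=-2\hat Bx$, with a guess $\hat B=\pm1$. Reverse the guess at the end of a step if $|x|>e^{-h/2}r$. Let $r_k=|x(kh)|$, and let $f_k$ be the $\mathcal L_2$ norm of $w+d$ on step $k$. Throughout that step, $|x|\le e^{3h}(r_k+\sqrt hf_k)$.

Call the step *quiet* if $\sqrt hf_k\le hr_k/4$. A quiet step has $r_{k+1}\le e^{4h}r_k$. If the guess is also correct throughout, then
$$r_{k+1}\le(e^{-h}+h/4)r_k\le e^{-h/2}r_k,$$
so there is no reversal. Consecutive quiet steps with a constant mode therefore contain at most one reversal.

A run of quiet steps of duration $t$ contains at most $t/2+2$ switches, and hence at most $t+5$ reversals. It multiplies $r_k$ by at most
$$e^{-t/2+4.5h(t+5)}\le4e^{-t/4}.$$
A step that is not quiet has $r_{k+1}=O(f_k)$. Consequently,
$$r_k\le4e^{-kh/4}r_0+O(1)\sum_{i<k}e^{-(k-i)h/4}f_i,$$
with absolute constants. The convolution inequality for sequences gives $\int_0^t x^2=O\big(x(0)^2+\int_0^t|w+d|^2\big)$. Since $|z|^2=5x^2$, (3) holds with an absolute $\gamma$. □

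The register cannot be omitted from Theorem 1. Without it, homogeneous quadratic tests cannot distinguish nonzero scalar states. The automaton would then apply a predetermined sequence of linear gains, which fails when $N_0=0$.

## V. CONCLUSION

For uncertain APPLSs with measured state, conditions (4)–(6) characterize the unweighted levels attainable in the sense of Definition 1. Finite automata with one real register attain all these levels, whereas clock-scheduled linear gains can be worse by an arbitrary factor. For given clock-scheduled gains, the conditions yield LMIs that converge to the exact performance. Output feedback and the efficient construction of small automata are not addressed.

## APPENDIX

**Proof of Theorem 1(a):** Take the Schur complement of the last block of (4), and evaluate the resulting form at $(\xi,w,q)$ with $q=\Delta G_jx$. The form is affine in $P$, and $|q|\le|G_jx|$. There are finitely many nodes, so for some $\varepsilon'>0$ the function (7) satisfies
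$$\dot V+|z|^2-\gamma^2|w|^2\le-\varepsilon'(|\xi|^2+|w|^2)+2\xi^TP\Pi^Td,$$
where $P$ is the interpolated matrix.

By (5), $V$ does not increase when the phase changes. By (6) and $\chi^TE_l\chi\ge0$, it does not increase at a node transition. Apply Young's inequality to the last term, use $|u|\le\max_a|K_a|\,|\xi|$, and integrate. This gives (3). Since $V$ is uniformly equivalent to $|\xi|^2$, exponential stability also follows. □

**Proof of Theorem 1(b):** Let $\mathcal K$ satisfy (3).

A *constant* means a positive number that, together with its reciprocal, is bounded by an expression of the form $c_0Z^{c_1}$. The notation $O(\cdot)$ refers to such constants, uniformly over segments, guides and step lengths. The main constants are fixed in the order
$$\eta,\ \rho,\ \delta,\ \mu,\ \kappa,\ \Lambda,\ \Lambda'.$$
Each is chosen from earlier ones by a fixed number of arithmetic operations, square roots and comparisons. Finally, $m$ is required to exceed a constant, with $h=\tau/m$. This yields the stated bound on $m$.

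### Step 1. Eliminating the disturbances

For $\omega=(x,u,v)$, define
$$g_j(\omega)=\max\big\{|C_jx+D_ju|^2-\gamma^2|w|^2-2M|d|^2\big\}, \tag{9}$$
where the maximum is over all $w,d$ and $|\Delta|\le1$ for which (1) gives $\dot x=v$ in phase $j$.

Put $\Sigma_j=\gamma^{-2}B_{w_j}B_{w_j}^T+I/(2M)$. Then $g_j$ equals $|C_jx+D_ju|^2$ minus the squared distance from $v-A_jx-B_ju$ to the convex set $\{F_jq:|q|\le|G_jx|\}$. The distance is taken in the norm $(f^T\Sigma_j^{-1}f)^{1/2}$, and it is positively homogeneous and Lipschitz in $\omega$.

Hence $g_j$ is positively homogeneous of degree two, and it is concave and continuously differentiable in $v$. For a constant $c_2\ge1$,
$$\begin{aligned}|g_j(\omega)-g_j(\omega')|&\le c_2(|\omega|+|\omega'|)|\omega-\omega'|,\\ g_j(\omega)&\le c_2(|x|^2+|u|^2)-|v|^2/c_2.\end{aligned} \tag{10}$$
Completing squares gives
$$\max_v\,[2p^Tv+g_j(x,u,v)]=|C_jx+D_ju|^2+2p^T(A_jx+B_ju)+2|F_j^Tp||G_jx|+p^T\Sigma_jp. \tag{11}$$

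Take any path $x$ and any admissible switching signal $\sigma$, and put $\omega=(x,\mathcal K(x),\dot x)$. The maximizers in (9) can be chosen measurably, using the nearest point of the convex set and its least-norm preimage $q$. They make $x$ a closed-loop trajectory.

By (1), $|\omega|^2\le c(|x|^2+|u|^2+|w|^2+|d|^2)$ for some $c\ge1$ depending on the plant. With $\eta=\varepsilon/(8c)$, inequality (3) therefore implies
$$\int_0^t\big(g_\sigma(\omega)+8\eta|\omega|^2\big)\le M_0|x(0)|^2 \tag{12}$$
for every path and every admissible $\sigma$. Here $g_\sigma$ is the function (9) of the active segment and phase. By homogeneity, (12) also holds for each rescaled controller $x\mapsto\lambda\mathcal K(x/\lambda)$, $\lambda>0$.

### Step 2. Guides

A *guide* $\mathcal G$ consists of a rescaled controller and an initial piece of a path. The piece ends in some occurrence of the segment under consideration, at local time $s\in[0,\tau]$ and position $y$.

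Let $\hat\beta_1$ be the infimum, over admissible $\sigma$, of the right side of (12) minus its left side, evaluated on this piece. Define $\hat\beta_0$ in the same way, using only signals that have stayed in phase $0$ during the current segment. Both numbers are finite, and $\hat\beta_0\ge\hat\beta_1\ge0$.

If the guide is continued within the segment, the new values satisfy
$$\hat\beta_j'\le\hat\beta_j-\int(g_j+8\eta|\omega|^2).$$
Indeed, every past signal used for $\hat\beta_j$ can be continued in phase $j$.

Put $\varpi=\eta/(2c_2)$ and define the *budgets*
$$\beta_0=\hat\beta_0,\qquad\beta_1=(1-\varpi)\hat\beta_1+\varpi\hat\beta_0.$$
Since $|g_0-g_1|\le2c_2|\omega|^2$,
$$0\le\beta_1\le\beta_0\le\beta_1/\varpi,\qquad \beta_j'\le\beta_j-\int(g_j+7\eta|\omega|^2). \tag{13}$$

A guide at the end of a segment is also a guide at the start of the next one. There both budgets equal the old $\hat\beta_1$, which is at most the old $\beta_1$. Rescaling a guide by $\lambda>0$ multiplies $y$ by $\lambda$ and its budgets by $\lambda^2$.

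**Lemma 1:** Let $\Psi(y,u,v)$ be continuous, and suppose that for every $(y,u)$ some $v$ gives $\Psi>0$. Let $0\le\hat h\le\tau-s$ and $\hat N>0$. The guide has a continuation of duration $h'\le\hat h$ and energy $N=\int|\omega|^2\le\hat N$, along which $\Psi(\omega)\ge0$ almost everywhere, and for which $h'=\hat h$ or $N=\hat N$.

**Proof:** Order by extension the continuations satisfying every requirement except the last. The union of a chain has a square integrable derivative, so it has a limit at its right endpoint. It can then be extended to a path, and by causality this leaves its input unchanged. Thus every chain has an upper bound, and Zorn's lemma gives a maximal element.

Suppose this element has $h'<\hat h$ and $N<\hat N$. The input $u$ at its endpoint is already determined. Choose $v$ with $\Psi>0$ there, and extend with constant velocity $v$. By right-continuity of the input, $\Psi$ stays positive for a short time. This contradicts maximality. □

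### Step 3. Configurations

Put $\tilde g_j=g_j+6\eta|\omega|^2$. By (10) and Young's inequality, there is a constant $\rho\ge1$ with
$$\tilde g_j(\omega')\ge\tilde g_j(\omega)-\eta|\omega|^2-\rho|\omega-\omega'|^2. \tag{14}$$
Set $R=\rho+1$. Choose $\delta\le\eta/9$ with $5\delta/\tau\le\eta$ for all segments, and set $\mu=R/\eta$.

For local time $t\in[0,\tau]$, a guide with $s\le t$, and $\theta\in[0,1]$, define
$$U_j(t,x;\mathcal G,\theta)=\beta_j+\rho|x-y|^2+\Big[\kappa(t-s)+\delta\big(1+5t/\tau+\varphi_j(\theta)\big)\Big]|x|^2, \tag{15}$$
where $\varphi_j(\theta)=(\theta-j)^2+2(1-j)$.

The term in $\kappa$ lets the guide's clock lag when $\mathcal K$ applies very large inputs. The function $\varphi_j$ is a shifted quadratic score [19], which will transfer surplus between the two phases. Note that
$$U_1\ge\delta|x|^2,\qquad U_0-U_1\ge\delta|x|^2. \tag{16}$$

A *configuration* at $(t,\bar x)$, where $|\bar x|=1$, is a pair $(\mathcal G,\theta)$ with $s\le t$ whose values $J_j=U_j(t,\bar x;\mathcal G,\theta)$ satisfy $J_1\le R$. Write $e=\bar x-y$ and $L=\kappa(t-s)$. Then
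$$|e|^2\le2,\qquad L\le R,\qquad\beta_1\le R,$$
and $J_0=O(1)$ by (13). Two facts will be used.

**(F1)** At every $(t,\bar x)$ there is a configuration with $J_0,J_1\le R$. Take $\theta=0$ and any guide with $s=t$, and rescale the guide toward zero. The limit of $J_0$ is at most $\rho+8\delta<R$.

**(F2)** Given $x\ne0$, a guide with $s\le t$, and $\theta$, there is a configuration at $(t,x/|x|)$ with $|x|^2J_j\le U_j(t,x;\mathcal G,\theta)$ for both $j$. If $U_1\le R|x|^2$, rescale the guide. Otherwise use (F1) and (16).

For a configuration, let $\bar p_j=\frac12\nabla_xU_j(t,\bar x;\mathcal G,\theta)$. Then
$$p:=\bar p_\theta=\rho e+\bar c\,\bar x,\qquad 0\le\bar c\le L+9\delta.$$
Define
$$\psi(u)=\max_v\,[2p^Tv+g_\theta(\bar x,u,v)]. \tag{17}$$

**Lemma 2:** Let $\kappa$ be a sufficiently large constant, and let $h$ be sufficiently small. For each configuration with $t\le\tau-h$, there are an input $u^*=O(1)$, numbers $\Gamma_j=O(h)$, and a continuation $\mathcal G'$ with $s'\le t+h$, $s'-s=O(h)$ and $y'-y=O(h)$, such that
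$$U_j(t+h,\bar x;\mathcal G',\theta)\le J_j+\Gamma_j,\qquad \Gamma_\theta\le-h\big(\psi(u^*)+2\eta\big)+O(h^2). \tag{18}$$

**Proof:** For a continuation of duration $h'$, (13) gives the first inequality with
$$\Gamma_j=-\int(g_j+7\eta|\omega|^2)+\rho\big(|\bar x-y'|^2-|e|^2\big)+\kappa(h-h')+5\delta h/\tau. \tag{19}$$

Let $\psi_\infty(u)=\max_vg_\theta(0,u,v)$, which is positively homogeneous of degree two. By (10), the maximizers defining $\psi$ and $\psi_\infty$ are $O(1+|u|)$. For such $v$, the two objectives differ by $O(1+|u|)$. Hence
$$|\psi(u)-\psi_\infty(u)|\le\eta|u|^2+c_3,\qquad\psi(u)=O(1+|u|^2).$$
These constants do not involve $\kappa$, because $|p|\le\sqrt2\rho+R+1$.

*Case 1: $\psi_\infty(\hat u)\le-2\eta$ for some unit vector $\hat u$.* A multiple $u^*=O(1)$ of $\hat u$ satisfies $\psi(u^*)\le-\kappa-3\eta$. Leave the guide unchanged. Then $0\le\Gamma_j\le(\kappa+\eta)h$, and (18) follows.

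*Case 2: there is no such vector.* Then $\psi(u)+5\eta|u|^2\ge2\eta|u|^2-c_3$, while $\psi(0)\le c_3$. So $\psi(u)+5\eta|u|^2$ has a minimizer $u^*$ with $|u^*|^2\le c_3/\eta$. Put
$$k=\psi(u^*)+4\eta-\mu L.$$
Then $|k|\le c_4$ for a constant $c_4\ge1$ not involving $\kappa$. Require $\kappa\ge c_4\mu R/\eta$.

For any $u$, let $v$ maximize (17). Apply (14) to $\omega=(\bar x,u,v)$ and $\omega'=(y,u,v+e)$ to get
$$\begin{aligned}2\rho e^T(v+e)+\tilde g_\theta(y,u,v+e)&\ge\psi(u)-2\bar c\,\bar x^Tv+5\eta(1+|u|^2+|v|^2)\\&\ge\psi(u^*)+5\eta-\frac{\bar c^2}{5\eta}>k.\end{aligned}$$
The last inequality uses $\bar c^2\le2RL+162\delta^2$.

Lemma 1 thus applies to $\Psi(u,v)=2\rho e^Tv+\tilde g_\theta(y,u,v)-k$, with $y$ and $e$ frozen at their initial values. Take
$$\hat h=h+\mu(t-s)h,\qquad\hat N=2(c_4+\kappa)h/\eta.$$
If $\mu h\le1$, then $s+\hat h\le t+h$. The choice of $\kappa$ gives $\hat h\le2h$ and $|k|(\hat h-h)\le\eta h$.

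By the Cauchy–Schwarz inequality, $\int|\omega|=O(h)$ along this continuation. The guide therefore stays within $O(h)$ of $y$, and $\Gamma_j=O(h)$. By (10), freezing its position changes $\int\tilde g_\theta$ by $O(h^2)$. Also,
$$\rho(|\bar x-y'|^2-|e|^2)=-2\rho e^T(y'-y)+O(h^2).$$
Using $\Psi\ge0$ in (19) gives
$$\begin{aligned}\Gamma_\theta&\le-kh'-\eta N+\kappa(h-h')+\eta h+O(h^2)\\&=-k\hat h-\mu Lh+\eta h+\big[(k+\kappa)(\hat h-h')-\eta N\big]+O(h^2).\end{aligned}$$
The bracket is nonpositive, since $h'=\hat h$ or $N=\hat N$. Finally, $-k\hat h\le-kh+\eta h$, which proves (18). □

### Step 4. Passing to the next segment

For a unit vector $\bar x$, let
$$W(\bar x)=\inf\{\beta_0+\rho|\bar x-y|^2\},$$
where the infimum is over guides at the start of the next segment. Rescaling shows that $W\le\rho$. Choose a guide within $\delta$ of the infimum, and take $\theta=0$. This is a configuration at $(0,\bar x)$, called the *root* of $\bar x$. Its value for $j=0$ is at most $W(\bar x)+4\delta$.

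Now take any configuration at $(\tau,\bar x)$ in the current segment. Its guide has lag $\tau-s\le R/\kappa\le1$. Apply Lemma 1 with
$$\Psi=g_1+1,\qquad\hat h=\tau-s,\qquad\hat N=(R+1)/\eta.$$
Its hypothesis holds because $g_1(y,u,A_1y+B_1u)\ge0$, where the subscript denotes phase $1$.

By (13), $0\le\beta_1'\le\beta_1+R/\kappa-7\eta N$. Thus $N<\hat N$, and the continuation reaches the end of the segment. Moreover, $|y'-y|^2\le R\hat N/\kappa$. For a sufficiently large constant $\kappa$, it follows that
$$W(\bar x)\le\beta_1'+\rho|\bar x-y'|^2\le\beta_1+\rho|e|^2+\delta\le J_1-5\delta.$$
Fix $\kappa$ satisfying this requirement and that of Lemma 2. We have shown:

**(F3)** The value $J_0$ of the root of $\bar x$ is at most the value $J_1$ of every configuration at $(\tau,\bar x)$.

### Step 5. A node for each configuration

Consider a configuration at the start of a step. Take $u^*$ from Lemma 2, and let $v^*$ maximize (17) at $u^*$. Set
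$$p_j=-\tfrac12\nabla_vg_j(\bar x,u^*,v^*),\qquad H_j=2p_j^Tv^*+g_j(\bar x,u^*,v^*).$$
These quantities are $O(1)$. Stationarity of $v^*$ gives $p_\theta=p$, and hence $H_\theta=\psi(u^*)$. By concavity, $H_j$ equals (11) evaluated at $(\bar x,u^*,p_j)$.

Write $\zeta=x-r\bar x$. Define a node with input $u=ru^*$ and storage functions
$$V_j(t',\xi)=r^2\big[J_j-t'(H_j+\eta)\big]+2r\,p_j^T\zeta+\big[(3-j)\Lambda-t'\Lambda'\big]|\zeta|^2, \tag{20}$$
where $0\le t'\le h$ and $h\Lambda'\le\Lambda$. These are quadratic forms in $\xi$ and are affine in $t'$. Their matrices at $t'=0$ and $t'=h$ are $P_{aj}$ and $\bar P_{aj}$.

*Condition (5).* For small $h$, (16) shows that the coefficient of $r^2$ is at least $\delta/2$ in both $V_1$ and $V_0-V_1$. The coefficient of $|\zeta|^2$ is at least $\Lambda$ in both. For a sufficiently large constant $\Lambda$, therefore,
$$V_1\ge\tfrac\delta4(r^2+|\zeta|^2),\qquad V_0-V_1\ge\tfrac\delta4(r^2+|\zeta|^2). \tag{21}$$

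*Condition (4).* Let $\pi=\frac12\nabla_xV_j$. By Schur complements, (4) requires negativity of the form
$$\begin{aligned}\mathcal Q_j={}&\partial_{t'}V_j+2\pi^T(A_jx+B_ju)+|C_jx+D_ju|^2\\&+\gamma^{-2}|B_{w_j}^T\pi|^2+\alpha_j^{-1}|F_j^T\pi|^2+\alpha_j|G_jx|^2.\end{aligned}$$
Choose a constant $\iota$ with $\iota(|F_j^Tp_j|+|G_j\bar x|)\le\eta/2$, and put
$$\alpha_j=\frac{|F_j^Tp_j|+\iota}{|G_j\bar x|+\iota}.$$
Then $\alpha_j$ and $1/\alpha_j$ are $O(1)$, and
$$\alpha_j^{-1}|F_j^Tp_j|^2+\alpha_j|G_j\bar x|^2\le2|F_j^Tp_j||G_j\bar x|+\eta/2.$$
By (11), $\mathcal Q_j\le-\eta r^2/2$ when $\zeta=0$. The remaining terms are at most $-\Lambda'|\zeta|^2+O(|r||\zeta|+|\zeta|^2)$. The implied constant depends on $\Lambda$ but not on $\Lambda'$, because $h\Lambda'\le\Lambda$. For a sufficiently large constant $\Lambda'$,
$$\mathcal Q_j\le-\tfrac\eta4(r^2+|\zeta|^2). \tag{22}$$

### Step 6. Successors

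We claim that for $r\ge0$ and $x\ne0$ there is a configuration at $(t+h,x/|x|)$ whose values satisfy
$$|x|^2J_j'\le V_j(h,\xi)-\frac{\eta h}{22}|\chi|^2,\qquad j=0,1. \tag{23}$$
The implied constants in this step do not depend on $\Lambda$ or $\Lambda'$.

*Case 1: $|\zeta|\ge r/2$.* Here $|x|\le3|\zeta|$ and $|\chi|^2\le22|\zeta|^2$. For large $\Lambda$,
$$V_j(h,\xi)\ge(\Lambda-4|p_j|)|\zeta|^2\ge R|x|^2+|\zeta|^2.$$
So (F1) gives (23), provided $\eta h\le1$. The same estimate covers $x=0$, where the left side of (23) vanishes and any successor will do.

*Case 2: $|\zeta|<r/2$.* By homogeneity take $r=1$, so that $1/2\le|x|\le3/2$. With $\mathcal G'$ from Lemma 2, expansion of (15) gives
$$U_j(t+h,x;\mathcal G',\theta)\le J_j+\Gamma_j+2\bar p_j^T\zeta+O(h^2+|\zeta|^2).$$
Put
$$f_j=-h(H_j+\eta)-\Gamma_j+2(p_j-\bar p_j)^T\zeta.$$
Then
$$V_j(h,\xi)-U_j(t+h,x;\mathcal G',\theta)\ge f_j+\Lambda|\zeta|^2-O(h^2+|\zeta|^2). \tag{24}$$
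We have $f_j=O(h+|\zeta|)$. Since $p_\theta=\bar p_\theta$ and $H_\theta=\psi(u^*)$, inequality (18) gives $f_\theta\ge\eta h-O(h^2)$.

Thus there is a surplus on average, and a change of $\theta$ gives it to both phases. Let
$$\vartheta=\frac{f_0-f_1}{2\delta|x|^2},$$
and let $\theta'$ be the point of $[0,1]$ nearest to $\theta+\vartheta$. Projection onto $[0,1]$ does not increase the distance to $j\in\{0,1\}$. Hence
$$\begin{aligned}\delta|x|^2\big(\varphi_j(\theta')-\varphi_j(\theta)\big)&\le(f_0-f_1)(\theta-j)+\delta|x|^2\vartheta^2\\&=f_j-f_\theta+O(h^2+|\zeta|^2).\end{aligned}$$
Subtracting this from (24) yields, for both $j$,
$$V_j(h,\xi)-U_j(t+h,x;\mathcal G',\theta')\ge\eta h+\Lambda|\zeta|^2-O(h^2+|\zeta|^2)\ge\eta h/2,$$
for large $\Lambda$ and small $h$. Since $|\chi|^2\le11/2$, (F2) proves (23).

Within a segment, take the node of this new configuration as the successor. By (20), its initial storage at $(x,|x|)$ is exactly $|x|^2J_j'$. At the end of a segment, take instead the node of the root of $x/|x|$, and use (F3). When $x=0$, take a fixed node of the following step.

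In every case, the quadratic form in (6), without its multiplier term, is at most $-\eta h|\chi|^2/22$ at $\chi$. At the end of a segment, the successor depends only on $\chi$.

### Step 7. Rounding

All node data are $O(1)$. Round their entries to $m^{-2}\mathbb Z$, preserving symmetry. When $m$ exceeds a constant, the results lie in $[-m,m]$. Each step then has finitely many rounded nodes, and at least one by (F1).

On unit vectors, rounding changes the forms in (21) by $O(m^{-2})$. It changes those in (22) by $O(m^{-2}+m^{-2}/h)=O(m^{-1})$. Since $r^2+|\zeta|^2\ge|\xi|^2/3$, conditions (4) and (5) still hold when $m$ exceeds a constant.

For each rounded node $a$, choose one unrounded preimage. Define $\operatorname{next}(a,l)$ by rounding that preimage's successor at $\chi_l$. Let $X$ be the resulting matrix in (6) without its multiplier term. Then
$$|X|=O(1),\qquad\chi_l^TX\chi_l\le-\frac{\eta\tau}{22m}+O(m^{-2}).$$
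Every unit vector $\chi$ with $\chi^TE_l\chi\ge0$ lies within $\sqrt2\,m^{-2}$ of $\chi_l$ or $-\chi_l$. When $m$ exceeds a constant, it follows that $\chi^TX\chi\le0$ whenever $\chi^TE_l\chi\ge0$.

The S-lemma [20, Sec. 2.6.3] states that this implication yields $\nu\ge0$ with $X+\nu E_l\preceq0$, provided the form of $E_l$ is positive at some vector. It is positive at $\chi_l$. Thus (6) holds. □
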